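# RELABELLING THE RARE CLASS IN LOGISTIC REGRESSION: DIMENSION-FREE APPROXIMATION BOUNDS FOR ARBITRARY DEFAULT MECHANISMS IN LATENT FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under extreme class imbalance, logistic regression sees the rare class only through its mean. One remedy is to relabel the rare class as several classes and fit a multinomial model, which is usually justified by supposing that subclasses exist. We give a justification that needs no such supposition. Let the features be jointly Gaussian with a latent state, with squared canonical correlations at most $\eta<1$, and let default be an arbitrary event of probability $1/R$ driven by that state. We measure population log-likelihood per default in its infinitely imbalanced form. The features carry at most $\eta\log R$ of information, and logistic regression can miss asymptotically all of it. We prove that the best relabelling misses at most $\eta^2\log R$, in every dimension, and that the constant is sharp as $R\to\infty$. For small $\eta$ and large $R$, the worst-case loss passes from the first order to the second at about $R^{\eta}$ classes. A similar upper bound holds for categorical features that are noisy measurements of independent factors. In the Gaussian model with $\eta\log R$ bounded and $R$ large, a bounded number of classes brings the population AUC within any given tolerance of the optimum.

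**1. Introduction.** A lender who builds a scorecard often has hundreds of good accounts for each default. Owen [15] showed that, as this ratio grows, the slope of logistic regression comes to depend on the defaults only through their mean vector. Sei [17] and Glasserman and Li [10] found the corresponding limits for other links and losses. Li, Bellotti and Adams [12] showed that fixed weights and penalties do not restore what is lost. They proposed *relabelling*: divide the defaults into several classes, fit a multinomial logistic regression, and add up the fitted default probabilities. An EM algorithm for choosing the labels followed in [11].

The argument in [12] presumes that the rare class has useful subclasses, and that paper ends by asking when relabelling is beneficial. Default, however, may be a very complicated function of a borrower's circumstances, and nothing guarantees that it has a few types. Three questions arise. How much of the loss of logistic regression can relabelling recover when no subclasses are assumed? How many classes does it need? Why should imbalance make it more valuable?

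We answer these questions in a latent factor model. The features are noisy measurements of an unobserved Gaussian state, with squared correlation $\eta$. Default depends on that state in an arbitrary way and has probability $1/R$. Loss is the population shortfall in log-likelihood per default, in Owen's limiting form, relative to the best possible score. The constant score loses at most $\eta\log R$. Our main result is that

$$\text{the best relabelling loses at most }\ \eta^2\log R,$$

for every default mechanism, every $R$ and every number of features. Hence, if any method improves on logistic regression by more than $\eta^2\log R$, then relabelling obtains all but $\eta^2\log R$ of that improvement. Table 1 shows how the loss depends on the number $K$ of classes.

**Table 1.** Largest loss over all dimensions and mechanisms in the Gaussian model, up to factors $1+o(1)$, as $R\to\infty$ with $\eta,\tau\in(0,1)$ fixed.

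| Number of default classes | Worst-case loss |
|---|---|
| $K=1$ (logistic regression) | $\eta\log R$ |
| $K\le R^{(1-\tau)\eta}$ | at least $\tau\eta\log R$ |
| $K\ge R^{(1+\tau)\eta}$ | at most $(1+1/\tau)\,\eta^2\log R$ |
| unrestricted | $\eta^2\log R$ |

For $R\ge4$, the ratio of the worst-case losses without and with relabelling has exact order $\min(\log R,1/\eta)$. It is bounded at moderate default rates and increases with imbalance. This agrees in direction with the mortgage study of [12], where the largest gain came at a low default rate.

We know of no earlier approximation guarantee for relabelling that allows an arbitrary mechanism. The closest results are in probability theory. Eldan [6] and Austin [4] write measures of low complexity, or of small dual total correlation, as mixtures of near-product measures. Their error is a transportation distance averaged over coordinates, which does not control likelihood or AUC. Eldan, Lehec and Shenfeld [7] show that near-equality in the Gaussian logarithmic Sobolev inequality forces closeness to a Gaussian mixture, with a dimension-dependent Wasserstein bound. Our bound is in relative entropy and has a sharp, dimension-free constant. It is a second-order form of the strong data processing inequality of Ahlswede and Gács [1]: noise contracts relative entropy by $\eta$, and the part that mixtures cannot explain is at most $\eta^2$ times the original.

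Section 2 sets up the model and recalls the results we use. Section 3 proves the upper bounds and extends them to categorical features. Section 4 gives three examples that establish the lower bounds. Section 5 treats ordinary multinomial regression and AUC at finite imbalance.

**2. Relabelled logistic regression and the latent factor model.**

**2.1. The latent Gaussian model.** Fix $\rho\in(0,1)$ and put $\eta=\rho^2$. Let $W$ and $Z$ be independent $N(0,I_p)$ vectors. The features $X$ and the default indicator $Y$ satisfy

$$X=\rho W+\sqrt{1-\eta}\,Z,\qquad \Pr(Y=1\mid W,X)=h(W). \tag{1}$$

The *mechanism* $h:\mathbb R^p\to[0,1]$ is any measurable function with mean $\pi\in(0,1)$. Write $R=1/\pi$ and $L=\log R$.

Correlated features are included. Suppose that default is driven by a vector $W'$ that is jointly Gaussian with $X$, and that all canonical correlations are at most $\rho$. Affine changes of variable do not alter the logistic model, so we may standardize both vectors. Then $B=\operatorname{Cov}(W',X)$ has norm at most $\rho$, and we can realize $W'$ as $\rho^{-1}BW$ plus independent Gaussian noise. This gives (1).

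Let $P$ be the law of $(W,X)$ in the population and $F$ its law given $Y=1$. Subscripts denote marginal and conditional laws. Put

$$g=\frac{dF_W}{dP_W}=Rh\le R,\qquad f=\frac{dF_X}{dP_X}.$$

The law of $X$ given $W$ is the same under $F$ and $P$. Expectations and mutual informations are taken under $F$ unless marked otherwise, and norms are taken under $P$. With $D$ denoting relative entropy, set

$$D_W=D(F_W\|P_W)\le L,\qquad D_X=D(F_X\|P_X).$$

**2.2. Owen's limit and relabelled scores.** In a multinomial logistic model with $K$ default classes, the odds of default are a sum of $K$ exponentials of affine functions. Normalized to have mean one under $P$, they form a *$K$-class score*

$$s=\sum_{k=1}^K\omega_k e_{\beta_k},\qquad e_\beta(x)=\exp(\beta^Tx-|\beta|^2/2),\qquad \omega_k\ge0,\quad\sum_k\omega_k=1. \tag{2}$$

Among all nonnegative functions with $E_Ps=1$, the log-likelihood per default $E\log s(X)$ is maximized by $f$. The loss with $K$ classes is therefore

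$$\mathcal E_K=\inf_s E\log\frac{f(X)}{s(X)},\qquad \mathcal E_\infty=\inf_K\mathcal E_K, \tag{3}$$

where $s$ ranges over (2). For $K=1$ the minimizer is $\beta=EX$, the minority mean. This is Owen's limit [15] for the majority distribution $P_X$. The constant score $e_0=1$ shows that $\mathcal E_K\le D_X$.

A score determines a relabelling, in which a default with features $x$ is sent to class $k$ with probability $\omega_ke_{\beta_k}(x)/s(x)$. Section 5 shows that the ordinary multinomial fit to these labels inherits the accuracy of $s$.

**2.3. Results about information and noise.** We use the chain rules, data processing and the following standard facts [16]. For a random variable $U$, laws $G$ and $Q$, and a function $\varphi\geq 0$,

$$E\,D(F_{W|U}\|Q)=D(F_W\|Q)+I(U;W), \tag{4}$$

$$E_G\log\varphi\le D(G\|Q)+\log E_Q\varphi. \tag{5}$$

For $0\le\sigma\le1$ let $T_\sigma\varphi(w)=E\varphi(\sigma w+\sqrt{1-\sigma^2}Z)$. This operator multiplies Hermite polynomials of degree $k$ by $\sigma^k$. We have $f=T_\rho g$ and $T_\sigma e_\beta=e_{\sigma\beta}$. Nelson's hypercontractive inequality [13] states that

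$$\|T_\sigma\varphi\|_r\le\|\varphi\|_{1+\sigma^2(r-1)},\qquad r\ge1. \tag{6}$$

Letting $r\to\infty$ gives the strong data processing inequality [1, 2, 16]. For every law $G$ under which $X$ arises from $W$ as in (1),

$$D(G_X\|P_X)\le\eta\,D(G_W\|P_W). \tag{7}$$

In particular, $D_X\le\eta L$ and $\Delta:=\eta D_W-D_X\ge0$.

**3. Highly imbalanced logistic regression with relabelling.** We first describe the argument. We label the defaults using the latent state, so as to nearly maximize an information criterion. Within the resulting classes no further split is profitable, and this forces a data processing inequality to hold *inside the classes*. Applying it together with (7) yields two factors of $\eta$. No merger of classes is profitable either, and this lets us reduce their number. The latent labels serve only in the proof, since the scores they produce are functions of $X$.

The criterion is the information bottleneck [18, 19], whose connection with data processing constants is established in [2]. Combining such a criterion with rotations of Gaussian vectors is an idea from [9]. Lemma 3 is a relative of the result of [8] that a Poincaré inequality improves the logarithmic Sobolev constant.

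**3.1. Choice of the labels.** A *label* is a finite-valued random variable $U$ that, under $F$, is conditionally independent of $X$ given $W$. Fix $\lambda\in[\eta,1)$ and define

$$\Gamma(U)=I(U;X)-\lambda I(U;W).$$

Applying (7) to each conditional law given $U$, and then (4), gives

$$D_X+I(U;X)\le\eta\{D_W+I(U;W)\}. \tag{8}$$

Hence $\Gamma\le\Delta$, while a constant label has $\Gamma=0$. For $\varepsilon>0$ we may therefore fix a label $U$ with

$$\Gamma(U)\ge\max\{0,\ \sup\Gamma-\varepsilon\}.$$

In this section $o(1)$ refers to $\varepsilon\to0$ with the model and $\lambda$ fixed. Such terms may depend on $p$, but they vanish from the final bounds.

**Lemma 1.** *If $V$ is conditionally independent of $X$ given $(U,W)$, then*

$$I(V;X\mid U)\le\lambda I(V;W\mid U)+\varepsilon. \tag{9}$$

*Proof.* If $V$ is finite-valued, then $(U,V)$ is a label. The chain rule gives

$$I(V;X\mid U)-\lambda I(V;W\mid U)=\Gamma(U,V)-\Gamma(U)\le\varepsilon.$$

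For general $V$, take the supremum over its finite quantizations. ∎

The next lemma passes (9) to subsets of coordinates.

**Lemma 2.** *Let $\mathbf W=(W^1,\dots,W^m)$ and $\mathbf X=(X^1,\dots,X^m)$. Suppose that, given $(U,\mathbf W)$, the $X^i$ are independent and the law of $X^i$ depends only on $W^i$. Suppose also that the conclusion of Lemma 1 holds for $(\mathbf W,\mathbf X)$. If $S\subset\{1,\dots,m\}$ and $V$ is conditionally independent of $X^S$ given $(U,W^S)$, then*

$$I(V;X^S\mid U)\le\lambda I(V;W^S\mid U)+\varepsilon.$$

*Proof.* Using fresh randomness, draw $V'$ from the conditional law of $V$ given $(U,W^S)$. Then $(U,W^S,X^S,V')$ and $(U,W^S,X^S,V)$ have the same law. Moreover, given $U$, the variable $V'$ depends on $(\mathbf W,\mathbf X)$ only through $W^S$. Thus

$$I(V;X^S\mid U)\le I(V';\mathbf X\mid U)\le\lambda I(V';\mathbf W\mid U)+\varepsilon=\lambda I(V;W^S\mid U)+\varepsilon.\qquad∎$$

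**3.2. Relabelling with an unrestricted number of classes.** Let $\omega_u=F(U=u)$, and let $g_u$ and $f_u$ be the densities of $F_{W|U=u}$ and $F_{X|U=u}$ with respect to $P_W$ and $P_X$. Put $\mu_u=E[W\mid U=u]$ and $s_u=e_{\rho\mu_u}$. Thus $s_u$ is Owen's limit for class $u$. Writing $\gamma_a=N(a,I_p)$, define

$$b_W=E\,D(F_{W|U}\|\gamma_{\mu_U}),\qquad b_X=E\,D(F_{X|U}\|\gamma_{\rho\mu_U})=E\log\frac{f_U(X)}{s_U(X)}.$$

These measure the structure that remains within the classes once their means have been fitted. Both are finite by (4).

**Lemma 3.** $b_X\le\eta\lambda\,b_W+o(1)$.

*Proof.* We cut $(W,X)$ into $m$ small pieces. Let $(\tilde W,\tilde X)$ consist of $m-1$ independent pairs with law $P$, independent of $(U,W,X)$.

*Step 1: the enlarged system satisfies Lemma 1.* Let $V$ be conditionally independent of $(X,\tilde X)$ given $(U,W,\tilde W)$. Data processing gives the first inequality below. The second is (7), applied to the conditional law of $\tilde W$ given $(V,U,W)$:

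$$I(V;\tilde X\mid U,X)\le I(V,U,W;\tilde X)\le\eta I(V,U,W;\tilde W)=\eta I(V;\tilde W\mid U,W).$$

Adding (9) and using $\eta\le\lambda$, we get

$$I(V;X,\tilde X\mid U)\le\lambda I(V;W,\tilde W\mid U)+\varepsilon.$$

*Step 2: two contractions.* Take an orthogonal $m\times m$ matrix whose first column is $m^{-1/2}(1,\dots,1)^T$. Apply it to the $m$ blocks of $(W,\tilde W)$ and of $(X,\tilde X)$, and call the results $(W^i)_{i\le m}$ and $(X^i)_{i\le m}$. The rotated noise is again standard Gaussian, so the hypotheses of Lemma 2 hold. Each $W^i$ equals $W/\sqrt m$ plus $N(0,(1-1/m)I_p)$ noise independent of $(U,W)$. Let $a=\mu_U/\sqrt m$ and

$$d_m=E\,D(F_{W^i|U}\|\gamma_a),$$

which does not depend on $i$. Rotation invariance and the chain rule give

$$b_W=\sum_{i=1}^m I(W^i;W^{<i}\mid U)+md_m,\qquad b_X=\sum_{i=1}^mE\,D(F_{X^i|X^{<i},U}\|\gamma_{\rho a}).$$

By translation, (7) also holds with reference laws $\gamma_a$ and $\gamma_{\rho a}$. We apply it to each term of $b_X$ and use (4). Then we apply Lemma 2 with $V=W^i$ and $S=\{1,\dots,i-1\}$. This gives

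$$b_X\le\eta\sum_{i=1}^m\{I(W^i;X^{<i}\mid U)+d_m\}\le\eta\lambda\,b_W+m\varepsilon+md_m. \tag{10}$$

*Step 3: $d_m=O(m^{-2})$ uniformly over labels.* Let $\xi=W-\mu_U$ and $\sigma^2=1-1/m$. Let $Q_U$ be the conditional law of $\xi/\sqrt m+\sigma Z'$ given $U$, where $Z'$ is an independent standard Gaussian vector. Then

$$d_m=E\,D(Q_U\|N(0,\sigma^2I_p))-p\log\sigma-\tfrac12(\sigma^{-2}-1)\left(E|\xi|^2/m+p\sigma^2\right).$$

The last two terms sum to at most $-\frac p2\{\log(1-1/m)+1/m\}=O(m^{-2})$. By the bound $D\le\log(1+\chi^2)$ and Jensen's inequality, the first term is at most

$$\log E\exp\{\xi^T\xi'/(m-1)\},$$

where $\xi'$ is a conditionally independent copy of $\xi$ given $U$. Now $E\,\xi^T\xi'=0$. The Cauchy–Schwarz and Jensen inequalities give

$$Ee^{|\xi^T\xi'|/16}\le Ee^{|\xi|^2/16}\le Ee^{|W|^2/4}\le2^{p/2}R.$$

A second-order expansion of the exponential therefore shows that $d_m\le C(p,R)/m^2$ for $m\ge33$. Taking $m=\lceil\varepsilon^{-1/2}\rceil$ in (10) finishes the proof. ∎

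**Lemma 4.** *We have $\eta b_W-b_X\le\Delta$. Consequently,*

$$b_X\le\frac{\lambda}{1-\lambda}\,\Delta+o(1). \tag{11}$$

*Proof.* Put $a_W=E|\mu_U|^2/2$ and $a_X=\eta a_W$. By (4),

$$a_W+b_W=D_W+I(U;W),\qquad a_X+b_X=D_X+I(U;X). \tag{12}$$

It follows that

$$\eta b_W-b_X=\Delta+\eta I(U;W)-I(U;X)\le\Delta-\Gamma(U)\le\Delta.$$

Lemma 3 now gives $b_X\le\lambda(\Delta+b_X)+o(1)$, which is (11). ∎

**Theorem 1.** *In model (1), for every dimension and every mechanism,*

$$\mathcal E_\infty\le\min\left\{D_X,\ \frac{\eta}{1-\eta}(\eta D_W-D_X)\right\}\le\eta^2D_W\le\eta^2\log R.$$

*Proof.* Take $\lambda=\eta$. Since $f=\sum_u\omega_uf_u$, joint convexity of relative entropy shows that the score $\sum_u\omega_us_u$ has loss at most $b_X$. Let $\varepsilon\to0$ in (11) and recall that $\mathcal E_\infty\le D_X$. This proves the first inequality. The average of the two terms in the minimum, with weights $\eta$ and $1-\eta$, equals $\eta^2D_W$. ∎

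For comparison, using $W$ itself as the label gives the elementary bound $\frac p2\{-\eta-\log(1-\eta)\}$, which is about $p\eta^2/4$ and grows with the number of features. Theorem 1 also shows that the loss is small when the features are nearly as informative as (7) allows.

**3.3. Relabelling with a bounded number of classes.** The label $U$ may take very many values. We now assume $\lambda>\eta$, put $c=\lambda/(\lambda-\eta)$, and reduce it.

**Lemma 5.** *For $t\ge0$,*

$$E\{\log g_U(W)-c(L+2t)\}_+\le2ce^{-t}+c\varepsilon/\lambda.$$

*Proof.* Let $B$ be the event $\{\log g_U(W)>c(L+2t)\}$. We may assume that $v=F(B)>0$. Let $U'$ equal $U$ outside $B$ and one new symbol on $B$, and let $U''=(U,1_B)$. Both are labels, and $U'$ is a function of $U''$. The entropy of $1_B$ is at most $v\log(e/v)$, so the chain rule gives

$$\Gamma(U)-\lambda v\log(e/v)\le\Gamma(U'')=\Gamma(U')+v\{I(U;X\mid B)-\lambda I(U;W\mid B)\}.$$

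Here the informations are computed under $F(\cdot\mid B)$. Since $\Gamma(U')\le\Gamma(U)+\varepsilon$,

$$\lambda I(U;W\mid B)-I(U;X\mid B)\le\lambda\log(e/v)+\varepsilon/v. \tag{13}$$

Let $J=E[D(F_{W|U,B}\|P_W)\mid B]$. Under $F(\cdot\mid B)$ the density of $W$ is at most $R/v$, so (4) gives $I(U;W\mid B)\ge J-L-\log(1/v)$. The event $B$ depends only on $(U,W)$, so (7) still applies and gives $I(U;X\mid B)\le\eta J$. Substituting in (13),

$$vJ\le cv\{L+1+2\log(1/v)\}+c\varepsilon/\lambda.$$

On $B$, the density of $F_{W|U=u,B}$ is at least $g_u$. Hence $E[1_B\log g_U(W)]\le vJ$, and the expectation in the lemma is at most

$$cv\{1+2\log(e^{-t}/v)\}+c\varepsilon/\lambda.$$

Finally, $1+2\log y\le2y$ for all $y>0$. ∎

**Lemma 6.** *Let $T\varphi(w)=E[\varphi(X)\mid W=w]$. Suppose that $0<\alpha<1$, $r\ge1/\alpha$ and $\|T\varphi\|_r\le\|\varphi\|_{1/\alpha}$ for all $\varphi$. Let $\kappa\ge c/(\alpha r)$ and $A=3+2c+1/\alpha$. Then for $t\ge0$ and $M=R^\kappa e^{(A-2)t}$,*

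$$E\{\log s_U(X)-\log M\}_+\le(A-2)e^{-t}+o(1).$$

*Proof.* Put $\theta=1/(\alpha r)\le1$ and $\phi_u=T(s_u^\alpha)$. Since $E_Ps_u=1$, the hypothesis gives $E_P\phi_u^r\le1$. Almost surely,

$$\log s_U(X)=\frac1\alpha\log\frac{s_U(X)^\alpha}{\phi_U(W)}+\theta\log\frac{\phi_U(W)^r}{g_U(W)}+\theta\log g_U(W).$$

The first ratio has mean one, as we see by conditioning on $(U,W)$. The second has mean at most $\sum_u\omega_uE_P\phi_u^r\le1$. A nonnegative variable $N$ with $EN\le1$ satisfies $E(\log N-t)_+\le e^{-t}$. Apply this to the two ratios and Lemma 5 to the last term. The result follows because

$$\log M\ge t/\alpha+\theta t+\theta c(L+2t).\qquad∎$$

The reduction itself is by random sampling of classes, in the spirit of Wyner's covering argument [20].

**Lemma 7.** *For every $M>0$ and every integer $K\ge1$,*

$$\mathcal E_{K+1}\le b_X+E\{\log s_U(X)-\log M\}_++2\sqrt{M/K}.$$

*Proof.* Put $\delta=\sqrt{M/K}$ and draw $u_1,\dots,u_K$ independently from $(\omega_u)$. Then

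$$s=\frac{1}{1+\delta}\Big(\delta+\frac1K\sum_{i=1}^Ks_{u_i}\Big)$$

is a $(K+1)$-class score. Define

$$N=\delta+\frac1K\sum_i\min(s_{u_i},M),\qquad \bar s=\sum_u\omega_u\min(s_u,M).$$

At a fixed $x$, the variable $N$ has mean $\nu=\delta+\bar s$ and variance at most $M\bar s/K$. Writing $\mathbb E$ for the average over the draws,

$$\mathbb E\log\frac\nu N\le\mathbb E\frac\nu N-1=\mathbb E\frac{(N-\nu)^2}{N\nu}\le\frac{M}{K\delta}=\delta.$$

We have $s\ge N/(1+\delta)$ and $\nu\ge\bar s$. Hence some choice of the $u_i$ gives

$$E\log(f/s)\le E\log(f/\bar s)+2\delta.$$

By the log-sum inequality,

$$E\log\frac{f(X)}{\bar s(X)}\le E\log\frac{f_U(X)}{\min(s_U(X),M)}=b_X+E\{\log s_U(X)-\log M\}_+.\qquad∎$$

**Theorem 2.** *Let $\tau>0$ and $0<\alpha<1$, and put*

$$\kappa=\frac{(1+\tau)\eta}{1-\alpha},\qquad A=5+2\tau+\frac1\alpha.$$

*In model (1), for every dimension, every mechanism and every integer $K\ge R^\kappa$,*

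$$\mathcal E_{K+1}\le\Big(1+\frac1\tau\Big)\eta^2\log R+A\Big(\frac{R^\kappa}{K}\Big)^{1/A}.$$

*Proof.* Let $\lambda=(1+1/\tau)\eta$, so that $c=1+\tau$. If $D_X\le\eta\lambda L$, the constant score suffices. Otherwise $\lambda<1$, because $D_X\le\eta L$, and $\Delta\le\eta(1-\lambda)L$. Then (11) gives $b_X\le\eta\lambda L+o(1)$.

By (6), Lemma 6 applies with $r=1+(1/\alpha-1)/\eta$, for which $1/(\alpha r)\le\eta/(1-\alpha)$. Choose $t\ge0$ with $K=R^\kappa e^{At}$, so that $\sqrt{M/K}=e^{-t}$. Lemmas 6 and 7 give

$$\mathcal E_{K+1}\le\eta\lambda L+Ae^{-t}+o(1).$$

Now let $\varepsilon\to0$. ∎

**3.4. Changes in the proof for categorical and other non-Gaussian features.** Scorecards commonly use dummy-coded features. To cover them, let the pairs $(W_j,X_j)$, $j\le p$, be independent under $P$, with values in arbitrary standard Borel spaces. Default is still governed by an arbitrary $h(W)$. We assume that each pair satisfies (7) with a constant $\eta\in(0,1)$. We call the model *hypercontractive* if each pair also satisfies

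$$\|E_P[\varphi(X_j)\mid W_j]\|_r\le\|\varphi(X_j)\|_{1+\eta(r-1)}\quad\text{for all $\varphi$ and all } r\ge1.$$

Both properties pass from the pairs to $(W,X)$ [1, 2].

For example, suppose that $X_j$ equals $W_j$ with probability $\eta$ and is otherwise an independent draw. Then (7) holds by convexity, whatever the category frequencies. Symmetric binary pairs with correlation $\rho$ are hypercontractive with $\eta=\rho^2$ [14].

In (2) and (3) we now replace the $e_\beta$ by products $\prod_js_j(x_j)$ with $s_j\ge0$ and $E_Ps_j=1$. For categorical features these are the scores of dummy-coded logistic regression without interactions, with coefficients of $-\infty$ allowed.

**Theorem 3.** *Let $\tau,\alpha,A$ be as in Theorem 2. Put $\kappa=1+\tau$ in general, or $\kappa=(1+\tau)\eta/(1-\alpha)$ if the model is hypercontractive. In the model of this subsection, for every $p$, every mechanism and every integer $K\ge R^\kappa$,*

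$$\mathcal E_{K+1}\le\Big(1+\frac1\tau\Big)^2\eta^2\log R+A\Big(\frac{R^\kappa}{K}\Big)^{1/A}.$$

*Proof.* Let $\lambda=(1+1/\tau)\eta$. As before we may assume that $D_X>\lambda^2L$. Then $\lambda^2<\eta$ and $\Delta\le(\eta-\lambda^2)L$.

Choose $U$ as in Section 3.1. Let $s_u$ be the density of the product of the marginals of $F_{X|U=u}$, and define

$$b_X=E\log\frac{f_U(X)}{s_U(X)}=\sum_jI(X_j;X_{<j}\mid U),\qquad b_W=\sum_jI(W_j;W_{<j}\mid U).$$

In place of Lemma 3 we use Lemma 2 twice. First take $S=\{j\}$ and $V=X_{<j}$, and then take $S=\{1,\dots,j-1\}$ and $V=W_j$. This gives

$$I(X_j;X_{<j}\mid U)\le\lambda I(W_j;X_{<j}\mid U)+\varepsilon\le\lambda^2I(W_j;W_{<j}\mid U)+2\varepsilon.$$

Hence $b_X\le\lambda^2b_W+2p\varepsilon$.

The identities (12) hold with $a_W=\sum_jE\,D(F_{W_j|U}\|P_{W_j})$ and the analogous $a_X$. By (7) for each pair, $a_X\le\eta a_W$, so again $\eta b_W-b_X\le\Delta$. Combining the two bounds gives

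$$(\eta-\lambda^2)b_X\le\lambda^2\Delta+o(1),$$

and therefore $b_X\le\lambda^2L+o(1)$.

The proofs of Lemmas 5, 6 and 7 are unchanged. The hypothesis of Lemma 6 always holds with $r=1/\alpha$, by Jensen's inequality. In the hypercontractive case it holds with the $r$ of Theorem 2. We conclude as in that theorem. ∎

Any law on categorical features is a mixture of products if one class is allowed for each cell. The content of Theorem 3 is that a number of classes polynomial in $R$ suffices, however many features and levels there are.

**4. Examples: three default mechanisms and the sharpness of the bounds.** We return to model (1). Let $\mathcal E_K^*$ be the supremum of $\mathcal E_K$ over all dimensions and all mechanisms with default rate $\pi$. Assume that $\pi\le1/4$, so that $L>1$, and let $\bar\Phi$ denote the standard normal tail. The symbol $\asymp$ denotes equality up to universal constant factors.

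The first mechanism is a two-sided threshold. The matching upper bound adapts the proof of the level-$k$ inequalities in [14].

**Lemma 8.** $\mathcal E_1^*\asymp\min(\eta^2L^2,\eta L)$.

*Proof.* Let $p=1$ and let default occur when $|W|>t$, where $2\bar\Phi(t)=\pi$. Then $t^2\asymp L$ and $EW^2\ge1+t^2$, so $v=EX^2-1\ge\eta t^2$. The minority mean is zero, and the Gaussian law maximizes entropy for a given variance. Hence

$$\mathcal E_1=D_X\ge\tfrac12\{v-\log(1+v)\},$$

which proves the lower bound.

For the upper bound, take any mechanism. Since $\mathcal E_1\le\eta L$, we may assume that $3\eta L\le1$. Let $\mu=EW$, so that $|\mu|^2\le2D_W\le2L$, and let $\sigma^2=1/L$. By (6) and $g\le R$,

$$\|T_\sigma g\|_2\le\|g\|_{1+\sigma^2}\le R^{\sigma^2}=e,\qquad \|T_\sigma e_\mu\|_2=e^{\sigma^2|\mu|^2/2}\le e.$$

The function $g-e_\mu$ has no Hermite components of degree 0 or 1. Using (6) again,

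$$\|f-e_{\rho\mu}\|_4\le\|T_{\sqrt3\rho}(g-e_\mu)\|_2\le\frac{3\eta}{\sigma^2}\|T_\sigma(g-e_\mu)\|_2\le6e\,\eta L.$$

Also $\|1/e_{\rho\mu}\|_2=e^{3\eta|\mu|^2/2}\le e$. Bounding relative entropy by $\chi^2$ and applying Cauchy–Schwarz,

$$\mathcal E_1\le E_P\frac{(f-e_{\rho\mu})^2}{e_{\rho\mu}}\le36e^3\eta^2L^2.\qquad∎$$

The second mechanism makes the rare class less dispersed than the population, and relabelling gains nothing from it.

**Lemma 9.** *If $\bar\Phi(z)=\pi$, then $\mathcal E_\infty^*\ge\eta^2z^2/2$.*

*Proof.* Let default occur when $W$ lies in the centred ball of probability $\pi$. Translating a centred ball cannot increase its Gaussian measure [3]. Hence, for every $\beta$,

$$Ee_\beta(X)=E_P[g(W)e_{\rho\beta}(W)]=E_P\,g(W+\rho\beta)\le1.$$

By Jensen's inequality every score (2) has $E\log s\le0$. Thus $\mathcal E_\infty=D_X$.

As $p\to\infty$, the pair $(|W|^2-p,\ |X|^2-p)/\sqrt{2p}$ converges under $P$ to a standard bivariate normal pair with correlation $\eta$. Under $F$, its second coordinate therefore converges in law to a variable with mean at most $-\eta z$. The relative entropy of this limit with respect to $N(0,1)$ is at least $\eta^2z^2/2$. Data processing and weak lower semicontinuity of relative entropy give $\liminf_pD_X\ge\eta^2z^2/2$. ∎

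The third mechanism has many competing causes of default.

**Lemma 10.** *Fix $\eta$ and $k\ge0$. If $R\to\infty$ and $K\le R^k$, then*

$$\liminf\mathcal E_K^*/L\ge\eta-(1-\eta)k.$$

*Proof.* We may assume that the right side is positive. Let $p=\lceil R^kL\rceil$, and let default occur when $\max_jW_j>t$, with $t$ chosen to give the rate $\pi$. Put $v=\bar\Phi(t)$. Then $\pi\le pv\le2\pi$, and so

$$t^2/2\sim\log(1/v)\sim(1+k)L.$$

The event $B=\{\max_jX_j>\rho t-\sqrt t\}$ has $F(B)\to1$. For large $t$ it also has $P(B)\le p\exp\{-(\rho t-\sqrt t)^2/2\}$. Therefore

$$D_X\ge F(B)\log\frac1{P(B)}-\log2\ge\{\eta(1+k)-k-o(1)\}L. \tag{14}$$

Let $G_j=P(\cdot\mid W_j>t)$, so that $F\le(2/p)\sum_jG_j$. A $K$-class score $s$ depends only on $\Pi X$, for some orthogonal projection $\Pi$ of rank at most $K$. The squared multiple correlation of $W_j$ with $\Pi X$ is $\eta\Pi_{jj}$. Apply the one-dimensional form of (7) to $W_j$ and its standardized regression on $\Pi X$, which is sufficient for $W_j$. It shows that the laws of $\Pi X$ under $G_j$ and $P$ have relative entropy at most $\eta\Pi_{jj}\log(1/v)$. Now (5) gives

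$$E\log s\le\frac2p\sum_jE_{G_j}\log(1+s)\le\frac{2\eta K}{p}\log\frac1v+2\log2=O(1).$$

Thus $\mathcal E_K\ge D_X-O(1)$, and (14) completes the proof. ∎

**Theorem 4.** *In model (1) the following hold.*

*(a) For all $\eta\in(0,1)$ and $R\ge4$,*

$$\mathcal E_\infty^*\asymp\eta^2\log R,\qquad \mathcal E_1^*/\mathcal E_\infty^*\asymp\min(\log R,\ 1/\eta).$$

*(b) Fix $\eta,\tau\in(0,1)$ and let $R\to\infty$. Then $\mathcal E_1^*\sim\eta\log R$ and $\mathcal E_\infty^*\sim\eta^2\log R$. Moreover,*

$$\liminf\frac{\mathcal E_K^*}{\eta\log R}\ge\tau\quad\text{if }K\le R^{(1-\tau)\eta},$$

$$\limsup\frac{\mathcal E_K^*}{\eta^2\log R}\le1+\frac1\tau\quad\text{if }K\ge R^{(1+\tau)\eta}.$$

*Proof.* In Lemma 9 we have $z^2\asymp L$, and $z^2\sim2L$ as $R\to\infty$. Together with Theorem 1 this gives both statements about $\mathcal E_\infty^*$. Lemma 8 then completes (a).

For (b), recall that $\mathcal E_1^*\le\eta L$, and apply Lemma 10 with $k=0$ and with $k=(1-\tau)\eta$. For the last claim, apply Theorem 2 with $\tau'<\tau$ and with $\alpha$ so small that $(1+\tau')/(1-\alpha)<1+\tau$. The remainder term tends to zero. Then let $\tau'\to\tau$. ∎

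Part (a) compares worst cases. It does not exclude a benefit from relabelling for a particular mechanism at a moderate default rate.

**5. AUC of the multinomial fit at finite imbalance.** Scorecards are fitted with the ordinary likelihood and usually judged by AUC, as in [12]. We now transfer the upper bounds to that setting, in model (1). Let $q=\pi f$ be the true conditional default probability. It has the largest AUC of any function of the features.

**Lemma 11.** *Let $s$ be a $K$-class score with positive weights and with loss $\ell=E\log(f/s)$. Relabel the defaults as in Section 2.2, and let $\hat q(x)$ be the total default probability fitted by population multinomial logistic regression. Then*

$$\operatorname{AUC}(q)-\operatorname{AUC}(\hat q)\le\frac{2}{1-\pi}\left(\ell+\pi^{(1-\eta)/(1+\eta)}\right)^{1/2}.$$

*Proof.* Every class has positive probability at every $x$, so the population maximum likelihood fit exists. It minimizes the expected multinomial relative entropy, and its intercept equations give $E_P\hat q=\pi$.

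Compare it with the model whose odds for class $k$ are $\pi\omega_ke_{\beta_k}$. That model reproduces the law of the new label given default and $X$. Its multinomial relative entropy therefore equals its binary one. Write $\mathrm{kl}$ for binary relative entropy. Merging the default classes cannot increase relative entropy, so

$$E_P\,\mathrm{kl}(q,\hat q)\le E_P\,\mathrm{kl}\Big(q,\frac{\pi s}{1+\pi s}\Big)\le E_P\Big[q\log\frac q{\pi s}-q+q^2+\pi s\Big]=\pi\ell+\pi^2\|f\|_2^2.$$

The second inequality uses $\log(1+y)\le y$ twice. By (6), $\|f\|_2^2\le\|g\|_{1+\eta}^2\le R^{2\eta/(1+\eta)}$. Since $(\sqrt q-\sqrt{\hat q})^2\le\mathrm{kl}(q,\hat q)$, Cauchy–Schwarz gives

$$E_P|q-\hat q|\le\{4\pi E_P\,\mathrm{kl}(q,\hat q)\}^{1/2}\le2\pi\left(\ell+\pi^{(1-\eta)/(1+\eta)}\right)^{1/2}.$$

Finally, let $X,X'$ be independent with law $P_X$. Let $B$ be the event that $\hat q$ ties them or orders them differently from $q$. The standard expression for ranking regret [5] gives

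$$\operatorname{AUC}(q)-\operatorname{AUC}(\hat q)\le\frac{E_P[\,|q(X)-q(X')|\,1_B]}{2\pi(1-\pi)}.$$

On $B$ we have $|q(X)-q(X')|\le|q-\hat q|(X)+|q-\hat q|(X')$, and the lemma follows. ∎

Owen's limit keeps the strength of the signal fixed while the imbalance grows. In the present model the corresponding regime is $R\to\infty$ with $\eta\log R$ bounded.

**Theorem 5.** *For all $\iota,\delta>0$ there exist $K_0$ and $R_0$, depending only on $\iota$ and $\delta$, with the following property. In model (1) with $R\ge R_0$ and $\eta\log R\le\iota$, for every dimension and every mechanism, some randomized relabelling of the defaults, based on their features and using at most $K_0$ classes, gives a population multinomial fit whose AUC is within $\delta$ of the optimum.*

*Proof.* Take $\tau=1$ and $\alpha=1/2$ in Theorem 2. For $K\ge e^{4\iota}$ it gives

$$\mathcal E_{K+1}\le\frac{2\iota^2}{\log R}+9\Big(\frac{e^{4\iota}}K\Big)^{1/9}.$$

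Choose $K$ and $R_0$ large, and apply Lemma 11 to a score that nearly attains $\mathcal E_{K+1}$, omitting classes of weight zero. Since $\eta\le\iota/\log R$, the term $\pi^{(1-\eta)/(1+\eta)}$ is also uniformly small. ∎

Logistic regression has no such guarantee. For the two-sided threshold of Lemma 8, every linear score has AUC $1/2$ by symmetry. Yet if $\eta\log R=\iota$ and $R\to\infty$, the minority law tends to the equal mixture of $N(\pm\sqrt{2\iota},1)$. The limiting AUC of the score $|x|$ is then close to one for large $\iota$.

For a sense of scale, take $\rho=0.4$ and a default rate of 0.1%, which is within the range reported in [12]. Then $\eta\log R\approx1.11$, and Theorem 1 bounds the loss after relabelling by $0.18$. The threshold $R^\eta$ is about 3, and it falls to about 1.6 at a default rate of 5%. These last two figures are only indicative, because the constants in Theorem 2 are too large to certify so few classes.

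**6. Conclusion.** In the latent factor models studied here, relabelling does not require real subclasses. Noise in the features makes every rare class close to a mixture of the laws that logistic regression can fit. In the Gaussian model the error is at most $\eta^2\log R$, and this constant is asymptotically sharp. Imbalance determines both the worst-case advantage over logistic regression and, for small $\eta$, the number of classes needed. The guarantees apply to labels chosen by likelihood, and we make no such claim for $K$-means or hierarchical clustering.

The results concern approximation at the population level. We have not analysed the error from estimating the parameters with finitely many defaults, or the convergence of EM. Features that are both dependent and non-Gaussian are covered only when they can be grouped into independent blocks. The exact value of $\lim\mathcal E_K^*/\log R$ for $K=\lfloor R^k\rfloor$ and fixed $\eta$ also remains open. Lemmas 9 and 10 give the lower bound $\max\{\eta^2,\ \eta-(1-\eta)k\}$, and we conjecture that it is the answer.

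## REFERENCES

[1] R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, *Annals of Probability*, **4** (1976), 925–939.

[2] V. Anantharam, A. Gohari, S. Kamath and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover, arXiv:1304.6133.

[3] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society*, **6** (1955), 170–176.

[4] T. Austin, Multi-variate correlation and mixtures of product measures, arXiv:1809.10272.

[5] S. Clémençon, G. Lugosi and N. Vayatis, Ranking and empirical minimization of U-statistics, *Annals of Statistics*, **36** (2008), 844–874.

[6] R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geometric and Functional Analysis*, **28** (2018), 1548–1596.

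[7] R. Eldan, J. Lehec and Y. Shenfeld, Stability of the logarithmic Sobolev inequality via the Föllmer process, arXiv:1903.04522.

[8] M. Fathi, E. Indrei and M. Ledoux, Quantitative logarithmic Sobolev inequalities and stability estimates, *Discrete and Continuous Dynamical Systems*, **36** (2016), 6835–6853.

[9] Y. Geng and C. Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, *IEEE Transactions on Information Theory*, **60** (2014), 2087–2104.

[10] P. Glasserman and M. Li, Linear classifiers under infinite imbalance, arXiv:2106.05797.

[11] Y. Li, N. Adams and T. Bellotti, A relabeling approach to handling the class imbalance problem for logistic regression, *Journal of Computational and Graphical Statistics*, **31** (2022), 241–253.

[12] Y. Li, T. Bellotti and N. Adams, Issues using logistic regression with class imbalance, with a case study from credit risk modelling, *Foundations of Data Science*, **1** (2019), 389–417.

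[13] E. Nelson, The free Markoff field, *Journal of Functional Analysis*, **12** (1973), 211–227.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[15] A. B. Owen, Infinitely imbalanced logistic regression, *Journal of Machine Learning Research*, **8** (2007), 761–773.

[16] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

[17] T. Sei, Infinitely imbalanced binomial regression and deformed exponential families, arXiv:1303.7297.

[18] N. Tishby, F. C. Pereira and W. Bialek, The information bottleneck method, in *Proceedings of the 37th Allerton Conference on Communication, Control and Computing*, 1999, 368–377.

[19] H. S. Witsenhausen and A. D. Wyner, A conditional entropy bound for a pair of discrete random variables, *IEEE Transactions on Information Theory*, **21** (1975), 493–501.

[20] A. D. Wyner, The common information of two dependent random variables, *IEEE Transactions on Information Theory*, **21** (1975), 163–179.
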